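# Exact Conditional Coverage for Conformalized Heteroscedastic Logit-Normal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals based on quantile residuals have finite-sample marginal coverage for any exchangeable distribution. Their coverage given the covariates is generally correct only asymptotically, even when the regression model is true. We show that both guarantees can hold in finite samples for heteroscedastic logit-normal regression, that is, for a Gaussian working response with linear mean and log-linear standard deviation. We construct a randomized quantile residual that is exactly standard normal for every parameter value, without replicated covariates. In fixed dimension, for covariates with a density and a new covariate in its support, the associated interval approaches the oracle interval at rate $n^{-1/2}$. We then give two randomized conformal procedures with conditional coverage exactly $1-\alpha$ under the model and marginal coverage at least $1-\alpha$ under exchangeability alone. Under the model and the same design conditions, the first converges at rate $n^{-1/4}$. The second converges at rate $n^{-1/2}$, using a correction that returns a trivial set with vanishing probability. The main tool is an exact form of the delta method, obtained by cancelling estimation noise with complex-valued noise.

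**Keywords:** Behrens–Fisher problem, Conditional validity, Conformal prediction, Logit-normal, Quantile residuals

## 1. Introduction

Rates and proportions are often analysed by mapping them to the real line and fitting a Gaussian regression there. Their spread usually changes with the covariates, so the linear model for the mean is paired with a log-linear model for the standard deviation. With the logit map, this is heteroscedastic logit-normal regression. On the working scale it is the multiplicative heteroscedasticity model of Harvey (1976).

Wu, Leisen and Rubio (2026) conformalize this model, and beta regression, with the quantile residuals of Dunn and Smyth (1996). Their intervals have finite-sample marginal coverage, and their coverage given the new covariate is asymptotically correct when the limiting score is pivotal. Related asymptotic guarantees appear in Eck and Crawford (2019) and Chernozhukov et al. (2021), and error bounds for conditional coverage in Min et al. (2026). Without a model, informative conditional coverage is impossible for continuous covariates (Vovk, 2012; Lei and Wasserman, 2014). Finite-sample guarantees are therefore stated for bins, or for finite-dimensional classes of covariate shifts (Gibbs et al., 2025). This impossibility does not settle whether conditional coverage can be exact when the model is true, with marginal coverage retained when it is false.

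The obstacle is present even before conformalization. Exact prediction intervals are classically derived from pivots or sufficient statistics (Faulkenberry, 1973; Lawless and Fredette, 2005). Here the usual pivots exist only if the mean or the variance ratios are known. When both are unknown, we face a Behrens–Fisher problem in which every observation has its own variance. The solution of Scheffé (1943) needs replicates. The cotest constructions of Wijsman (1958) and Linnik (1968) start from an exponential family whose sufficient statistic has a density, and this fails with one observation per covariate value. Analytic and bootstrap calibration reduce the coverage error without removing it (Beran, 1990; Barndorff-Nielsen and Cox, 1996). Maximizing over a confidence region for the parameters gives only an inequality (Berger and Boos, 1994).

In this work we remove the error entirely for this model, at the cost of auxiliary randomization. We obtain three results, in which the rates require a correct model, fixed dimension, a covariate density, and a new covariate in its support.

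1. There is a quantile residual that is exactly standard normal given the covariates. Its interval converges at rate $n^{-1/2}$ (Theorem 1).
2. Ranking such residuals adds distribution-free marginal validity and keeps conditional coverage exact. The rate is $n^{-1/4}$ (Theorem 2).
3. Both guarantees also hold at rate $n^{-1/2}$, if a correction may return a trivial set with vanishing probability (Theorem 3).

Exactness does not follow from smoothness of the model. For Gaussian regression with a logistic mean and a generic design, every exact prediction set is uninformative (Proposition 4).

Several ingredients are borrowed. Local contrasts come from difference-based variance estimation (Gasser et al., 1986), and the use of log residuals from Harvey (1976). Imaginary Gaussian noise is a known device for unbiased estimation (Stefanski, 1989; Stefanski and Cook, 1995). Lou et al. (2025) use signed deconvolution kernels to obtain approximate reductions between statistical models. What we add is that local contrasts identify the variance parameters holomorphically on a whole complex tube, and that the resulting deconvolution kernel can be made positive. Together these give an exact pivot.

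Section 2 introduces the model and the contrasts. Section 3 defines the residual and the algorithms. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Heteroscedastic Regression for Continuous Bounded Outcomes

### 2.1 Logit-Normal Regression

Let $W_i\in(0,1)$ be a response with covariate $X_i\in\mathbb R^p$, $p\ge1$, and put $Y_i=\operatorname{logit}(W_i)$. Write $d=p+1$ and $\tilde x=(1,x^\top)^\top$. The model is

$$
Y_i=\tilde x_i^\top\theta+\exp(\tilde x_i^\top\eta)\,\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}N(0,1),\qquad \theta,\eta\in\mathbb R^d. \tag{1}
$$

We work on the $Y$ scale. The inverse logit is increasing and Lipschitz, so coverage statements and rates carry over to $(0,1)$.

Fix $\alpha\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $q_\alpha=\Phi^{-1}(1-\alpha/2)$. The *oracle interval* at $x$ is $\tilde x^\top\theta\pm q_\alpha\exp(\tilde x^\top\eta)$. Unless subscripted, $\|\cdot\|$ is the maximum norm.

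### 2.2 Local Contrasts

Given a sample, take its first $d$ covariates as *anchors* $a_1,\dots,a_d$. Assign the remaining observations cyclically to folds $0,1,\dots,d$. If the anchors are affinely independent, each $x$ has barycentric coordinates $\lambda(x)\in\mathbb R^d$, defined by $\tilde x=\sum_l\lambda_l(x)\tilde a_l$. We reparametrize by $\omega_l=\tilde a_l^\top\eta$, so that $\tilde x^\top\eta=\lambda(x)^\top\omega$. Call $x$ and $x'$ *neighbours* if

$$
\|\lambda(x)-\lambda(x')\|_1\le 1/8 .
$$

This radius does not shrink with the sample size.

Let $m$ be the largest integer such that each fold $l=1,\dots,d$ contains $m$ disjoint $(d+1)$-tuples of neighbours of $a_l$. Select such tuples, and for each tuple a unit vector $u$ with $\sum_ju_j\tilde x_j=0$, by a fixed rule that uses only the covariates. Let $D_{lk}=\sum_ju_jY_j$ be the contrast from tuple $k$ of fold $l$. With $\gamma=E\log|\epsilon_1|$, set

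$$
Z_l=\frac1m\sum_{k=1}^m\bigl(\log|D_{lk}|-\gamma\bigr),\qquad l=1,\dots,d .
$$

Under (1) the contrasts are independent centred Gaussians. Hence, given the covariates,

$$
Z=\zeta(\omega)+\xi,\qquad \xi_l=\frac1m\sum_{k=1}^m\bigl(\log|N_{lk}|-\gamma\bigr), \tag{2}
$$

where the $N_{lk}$ are independent standard normal variables and

$$
\zeta_l(\omega)=\omega_l+\frac1{2m}\sum_{k=1}^m\ \log\sum_{j\in\text{tuple }(l,k)}u_j^2\exp\bigl[2\{\lambda(x_j)-\lambda(a_l)\}^\top\omega\bigr]. \tag{3}
$$

Thus $Z$ follows an exact location model, whose location is a nonlinear function of $\omega$. Lemma 2 shows that $\zeta$ has an inverse $\Omega$ that extends holomorphically to the tube

$$
\mathbb T=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<2\}.
$$

## 3. Conformal Prediction with Exact Conditional Coverage

### 3.1 Non-Conformity Measure

Let $N'_{lk}$ be further independent standard normal variables. Define the complex noise $U\in\mathbb C^d$ and the operator $\mathcal D$ by

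$$
U_l=\frac1m\sum_{k=1}^m\Bigl(\gamma-\log|N'_{lk}|+\frac{\mathrm i\pi}{2}\operatorname{sgn}N'_{lk}\Bigr),\qquad (\mathcal DF)(z)=E\,F(z+U). \tag{4}
$$

By Lemma 1, $\mathcal DF(Z)$ is unbiased for $F(\zeta)$ whenever $F$ is bounded and holomorphic on $\mathbb T$.

Let $\varepsilon$ be the sum of independent standard normal and standard Laplace variables. Its density

$$
f(t)=\int\varphi(t-a)\,\tfrac12e^{-|a|}\,da
$$

is an entire function. Suppose that $g:\mathbb T\to\mathbb C$ is holomorphic, real on $\mathbb R^d$, and $L$-Lipschitz with $L>0$. With the constant $A=A(d)$ of Lemma 3, put

$$
\tau=\frac{AL}{\sqrt m},\qquad K_g(t\mid z)=E\Bigl[\frac1\tau f\Bigl(\frac{t-g(z+U)}{\tau}\Bigr)\Bigr]. \tag{5}
$$

Lemma 3 shows that $K_g(\cdot\mid z)$ is a probability density, and that a draw from $K_g(\cdot\mid Z)$ has exactly the law of $g(\zeta)+\tau\varepsilon$.

Now let $(x_0,Y_0)$ be a point outside the sample, and let $B$ be the set of neighbours of $x_0$ in fold $0$. Call the design *admissible* if the anchors are affinely independent, $m\ge1$, and $\{\tilde x_j:j\in B\}$ spans $\mathbb R^d$. In that case let $\widehat\mu=\sum_{j\in B}w_jY_j$ be the least squares prediction at $x_0$ from $B$. Under (1), $Y_0-\widehat\mu$ is a centred Gaussian with log standard deviation

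$$
\ell(\omega)=\lambda(x_0)^\top\omega+\frac12\log\Bigl(1+\sum_{j\in B}w_j^2\exp\bigl[2\{\lambda(x_j)-\lambda(x_0)\}^\top\omega\bigr]\Bigr). \tag{6}
$$

Take $g=\ell\circ\Omega$ and $L=2\|\lambda(x_0)\|_1$, and draw $\Lambda$ from $K_g(\cdot\mid Z)$. Let $H_\tau$ be the distribution function of $Ne^{-\tau\varepsilon}$, with $N$ standard normal and independent of $\varepsilon$. The *exact quantile residual* of a candidate value $y$ is

$$
r^E(y)=\Phi^{-1}\bigl[H_\tau\{(y-\widehat\mu)e^{-\Lambda}\}\bigr]. \tag{7}
$$

For $q\ge0$, the set $\{y:|r^E(y)|\le q\}$ is the interval

$$
\widehat\mu\pm e^{\Lambda}H_\tau^{-1}\{\Phi(q)\}. \tag{8}
$$

If the design is not admissible, or some contrast is zero, we let $r^E$ be an independent standard normal variable that does not depend on $y$. A zero contrast has probability zero under (1).

### 3.2 Block and Corrected Split Conformal Algorithms

The first algorithm ranks exact residuals computed on disjoint blocks.

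**Algorithm 1 (block conformal prediction).** Choose an integer $G$ with $\max\{1/\alpha,1/(1-\alpha)\}\le G\le n+1$.

1. Form $G$ disjoint blocks of $\lfloor(n+1)/G\rfloor$ indices, with the new point last in block $G$.
2. In block $b$, compute $S_b=|r^E|$ for the last point, using the rest of that block as the sample. Randomize independently across blocks. For a candidate $y$, write $S_G(y)$.
3. Put $k=\lfloor(1-\alpha)G+V\rfloor$, with $V$ independent and uniform on $(0,1)$. Let $\widehat q$ be the $k$-th smallest of $S_1,\dots,S_{G-1}$.
4. Return $\mathcal C^{\rm block}=\{y:S_G(y)\le\widehat q\}$.

The second algorithm starts from a Mondrian split conformal interval (Vovk et al., 2005) with the ordinary quantile-residual score. It then subtracts an unbiased estimate of the conditional coverage error. These estimates sum to zero over the calibration points and the new point, which preserves marginal validity. Below, $\kappa=\kappa(d)$ is the constant in Lemma 1.

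**Algorithm 2 (corrected split conformal prediction).** Divide the $n$ observations into three consecutive parts of nearly equal size.

1. From the first part, obtain the anchors, folds, $m$, $Z$, $\zeta$ and $\Omega$.

2. Repeat the construction on the second part with the same anchors, obtaining $Z'$ and $\Omega'$. Put $\widehat\omega=\Omega'(Z')$, or $\widehat\omega=0$ if this is undefined. Let $\widehat\eta$ correspond to $\widehat\omega$, and put $\widehat z=\zeta(\widehat\omega)$.

3. Partition $\mathbb R^p$ by a grid of mesh $1/(16p)$ in $(\lambda_1,\dots,\lambda_p)$, so that any two points of a cell are neighbours. Let $Q$ be the cell containing $X_{\rm new}$. Let $B$ consist of the first $\lfloor\kappa m\rfloor$ points in $Q$ from fold $0$ of the first part. Let $J$ consist of the new point and the first $\lfloor\kappa m\rfloor-1$ points in $Q$ from the third part. If fewer points are available, use them all.

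4. Let $\widehat\theta$ be the least squares estimate from $B$. For $i\in J$, with candidate value $y$ at the new point, set
$$
s_i=|Y_i-\tilde x_i^\top\widehat\theta|\,e^{-\tilde x_i^\top\widehat\eta},\qquad
\psi_i=\left[\frac{\alpha|J|-\#\{j\in J:s_j>s_i\}}{\#\{j\in J:s_j=s_i\}}\right]_0^1 ,
$$
where the brackets denote truncation to $[0,1]$. Then $\sum_{i\in J}\psi_i=\alpha|J|$.

5. Let $e_i(z)$ be the expectation of $\psi_i-\alpha$ under (1) with $\omega=\Omega(z)$, holding the covariates and $\widehat\eta$ fixed. Lemma 4 extends $e_i$ to $\mathbb T$. Define
$$
h(z)=\exp\Bigl\{-\sqrt m\sum_l(z_l-\widehat z_l)^2\Bigr\},\qquad \bar h(z)=E\,h(z+\xi),\qquad b_i=\mathcal D(\bar he_i),
$$
$$
M=\max_{i\in J}\sup_{z\in\mathbb R^d}|b_i(z)|,\qquad \delta=\frac{M}{M+\min(\alpha,1-\alpha)},\qquad c=(1-\delta)h(Z).
$$

6. With probability $c$, return the conformal interval $\{y:\psi_{\rm new}(y)\le V\}$, with $V$ independent and uniform. Otherwise return $\emptyset$ with probability
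$$
\alpha-\frac{(1-\delta)\,b_{\rm new}(Z)}{1-c},
$$
and $\mathbb R$ with the remaining probability.

If $Z$ is undefined or $\{\tilde x_j:j\in B\}$ does not span $\mathbb R^d$, return $\emptyset$ with probability $\alpha$ and $\mathbb R$ otherwise. Denote the output by $\mathcal C^{\rm corr}$.

## 4. Theoretical Guarantees

Write $\mathbf X=(X_1,\dots,X_n,X_{\rm new})$. Probabilities given $\mathbf X$ average over all responses and the auxiliary randomization. Each statement below names the assumptions it uses.

- **A1.** The $n+1$ pairs $(X_i,Y_i)$, including the new one, are exchangeable.
- **A2.** Given $\mathbf X$, the $n+1$ responses follow (1) for some $\theta,\eta\in\mathbb R^d$.
- **A3.** The training covariates are independent draws from a Lebesgue density, and $X_{\rm new}=x_{\rm new}$ is a fixed point in the support of their distribution. This distribution, $p$, $\theta$ and $\eta$ stay fixed as $n\to\infty$.

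**Theorem 1 (Exact quantile residual).** *Let $r^E$ be computed from the $n$ observations with $x_0=X_{\rm new}$, and let $\mathcal C^E=\{y:|r^E(y)|\le q_\alpha\}$.*

*(i) Under A2, $r^E(Y_{\rm new})$ is standard normal given $\mathbf X$, for every $n$. In particular,*
$$
\Pr(Y_{\rm new}\in\mathcal C^E\mid\mathbf X)=1-\alpha .
$$
*On an admissible design, $\mathcal C^E$ is almost surely a bounded interval of positive length.*

*(ii) Under A2 and A3, the design is admissible with probability tending to one, and the endpoints of $\mathcal C^E$ differ from those of the oracle interval by $O_p(n^{-1/2})$.*

Part (i) needs no bound on the parameters. By Lemma 3, the same construction gives exact confidence intervals for each variance coefficient on an admissible design, since these coefficients are linear functions of $\Omega(\zeta)$.

The next two results add protection against misspecification.

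**Theorem 2 (Marginal validity and exact conditional validity).** *Algorithm 1 has the following properties.*

*(i) Under A1, $\Pr(Y_{\rm new}\in\mathcal C^{\rm block})\ge1-\alpha$.*

*(ii) Under A2, $\Pr(Y_{\rm new}\in\mathcal C^{\rm block}\mid\mathbf X)=1-\alpha$. If the last block is admissible, the set is almost surely a bounded interval of positive length.*

*(iii) Under A2 and A3, with $G=\lceil\sqrt n\rceil$, the endpoints differ from those of the oracle interval by $O_p(n^{-1/4})$.*

**Theorem 3 (Both guarantees at the parametric rate).** *Algorithm 2 is well defined and has the following properties.*

*(i) Under A1, $\Pr(Y_{\rm new}\in\mathcal C^{\rm corr})=1-\alpha$.*

*(ii) Under A2, $\Pr(Y_{\rm new}\in\mathcal C^{\rm corr}\mid\mathbf X)=1-\alpha$.*

*(iii) Under A2 and A3, the output is the conformal interval of Step 6 with probability tending to one. The endpoints of that interval differ from those of the oracle interval by $O_p(n^{-1/2})$.*

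One might expect a sufficiently small coverage error to be removable in any smooth model. The following example shows otherwise.

**Proposition 4 (A model with no informative exact set).** *Suppose instead that the $n+1$ responses are independent $N\{\operatorname{expit}(\tilde x_i^\top\theta),\sigma^2\}$, with $\sigma>0$ known. Suppose that the first coordinates of the $n+1$ covariates are linearly independent over $\mathbb Q$. If a randomized set $\mathcal C$ has conditional coverage $1-\alpha$ for every $\theta$, then*
$$
\Pr(y\in\mathcal C\mid Y_1=y_1,\dots,Y_n=y_n)=1-\alpha
$$
*for Lebesgue-almost every $(y_1,\dots,y_n,y)$.*

## 5. Discussion

For heteroscedastic logit-normal regression, a prediction procedure can be exactly calibrated given the covariates when the model holds, remain marginally valid when it fails, and converge at the parametric rate. The logit plays no special role in the coverage results, which apply after any known strictly increasing transformation.

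These are existence results with explicit constructions, and we have not studied them numerically. The procedures are randomized and their constants are not optimized. The neighbourhoods typically contain a fraction of the data that decreases exponentially with $p$. We make no claim of asymptotic efficiency, or of exact coverage given the training responses.

Two questions remain open here. The first is whether both guarantees can be achieved at rate $n^{-1/2}$ without the occasional trivial output of Algorithm 2. The second concerns beta regression, which our results do not cover. We use the fact that a Gaussian contrast has a known law up to scale, and we know no analogue for beta responses at distinct covariate values.

## Appendix A. Proof of Technical Results

### A.1 Lemmas

The first lemma shows that $U$ cancels $\xi$.

**Lemma 1 (Cancellation).** *Let $F$ be bounded and holomorphic on $\mathbb T$. For every $\zeta\in\mathbb R^d$,*
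$$
E\,\mathcal DF(\zeta+\xi)=F(\zeta).
$$
*If $F$ is real on $\mathbb R^d$, so is $\mathcal DF$. Moreover, there are constants $\kappa>0$ and $C<\infty$, depending only on $d$, such that for all $m\ge1$,*
$$
E\exp\bigl(\kappa\sqrt m\,\|U\|+\kappa m\|\operatorname{Im}U\|^2\bigr)\le C. \tag{9}
$$

*Proof.* Let $N,N'$ be independent standard normal variables, and put
$$
\chi=\log|N/N'|+(\mathrm i\pi/2)\operatorname{sgn}N'.
$$
The sign is independent of $|N/N'|$. Hence $\chi$ has the law of $\operatorname{Log}(\mathrm iC_0)$, with $C_0$ standard Cauchy.

Let $F_0$ be bounded and holomorphic on an open strip containing $\{|\operatorname{Im}t|\le\pi/2\}$. Then $F_0\circ\operatorname{Log}$ is bounded and holomorphic on the right half-plane, and continuous up to the imaginary axis except at $0$. The Poisson formula at the point $1$ gives
$$
E\,F_0(\chi)=F_0(0). \tag{10}
$$

By (2) and (4), $\xi_l+U_l=m^{-1}\sum_k\chi_{lk}$, with independent copies $\chi_{lk}$ of $\chi$. Fix all but one of these variables at values with imaginary part at most $\pi/2$ in modulus. Since $\pi/2<2$, the expression $F(\zeta+\xi+U)$ is then a function of the remaining variable to which (10) applies. Integrating out the variables one at a time replaces each by $0$, and gives $F(\zeta)$.

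If $F$ is real on $\mathbb R^d$, then $F(\bar z)=\overline{F(z)}$. Since $U$ and $\bar U$ have the same law, $\mathcal DF$ is real.

The centred variable $\log|N|-\gamma$ has a finite moment generating function on $(-1,\infty)$. Therefore
$$
E\exp(t\sqrt m\operatorname{Re}U_l)\le e^{C't^2}\qquad(|t|\le1/2),
$$
with an absolute constant $C'$. By Hoeffding's lemma, $\sqrt m\operatorname{Im}U_l$ is sub-Gaussian with variance proxy $\pi^2/4$. Bounding maxima by sums and applying Hölder's inequality gives (9) for small $\kappa$. ∎

**Lemma 2 (Holomorphic inversion).** *There is a holomorphic, $4/3$-Lipschitz map $\Omega:\mathbb T\to\mathbb C^d$, real on $\mathbb R^d$, such that $\Omega\{\zeta(\omega)\}=\omega$ for all $\omega\in\mathbb R^d$. The map $\zeta$ is $5/4$-Lipschitz on $\mathbb R^d$. The function $\ell\circ\Omega$ is holomorphic on $\mathbb T$, real on $\mathbb R^d$, and $2\|\lambda(x_0)\|_1$-Lipschitz.*

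*Proof.* Consider
$$
\rho_0(\omega)=\tfrac12\operatorname{Log}\sum_j\pi_je^{2v_j^\top\omega},
$$
where the weights $\pi_j\ge0$ are not all zero and the real vectors $v_j$ satisfy $\|v_j\|_1\le1/8$. On the convex set $\mathbb T'=\{\|\operatorname{Im}\omega\|\le4\}$, every nonzero summand has argument at most $1$ in modulus. Since $\cos1>1/2$,
$$
\operatorname{Re}\sum_j\pi_je^{2v_j^\top\omega}\ \ge\ \frac12\sum_j\pi_j\bigl|e^{2v_j^\top\omega}\bigr|>0 .
$$
Thus $\rho_0$ is holomorphic near $\mathbb T'$, and on $\mathbb T'$,
$$
\|\nabla\rho_0(\omega)\|_1=\frac{\bigl\|\sum_j\pi_jv_je^{2v_j^\top\omega}\bigr\|_1}{\bigl|\sum_j\pi_je^{2v_j^\top\omega}\bigr|}\le\frac14 .
$$
This bound holds for every value of $\operatorname{Re}\omega$.

By (3), $\zeta(\omega)=\omega+\rho(\omega)$, where each coordinate of $\rho$ is an average of such functions. So $\rho$ is $1/4$-Lipschitz on $\mathbb T'$, and $\zeta$ is $5/4$-Lipschitz. Since $\rho$ is real on $\mathbb R^d$, we also have $\|\operatorname{Im}\rho(\omega)\|\le\|\operatorname{Im}\omega\|/4\le1$.

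For $z\in\mathbb T$, the map $\omega\mapsto z-\rho(\omega)$ is therefore a contraction of $\mathbb T'$ into itself. Let $\Omega(z)$ be its fixed point. The iterates started at $0$ are holomorphic in $z$, real for real $z$, and converge locally uniformly. Hence $\Omega$ is holomorphic and real on $\mathbb R^d$. The fixed-point equation gives the Lipschitz constant $4/3$, and uniqueness gives $\Omega\{\zeta(\omega)\}=\omega$.

The logarithmic term in (6) also has the form $\rho_0$. The coordinates of $\lambda(x_0)$ sum to one, so $\|\lambda(x_0)\|_1\ge1$. The Lipschitz constant of $\ell\circ\Omega$ is thus at most $\frac43\{\|\lambda(x_0)\|_1+\frac14\}\le2\|\lambda(x_0)\|_1$. ∎

**Lemma 3 (Exact delta method).** *There is a constant $A$, depending only on $d$, with the following property. Let $m\ge1$, and let $g$ be holomorphic and $L$-Lipschitz on $\mathbb T$ and real on $\mathbb R^d$. Then $K_g(\cdot\mid z)$ in (5) is a probability density for every $z\in\mathbb R^d$. If $Z=\zeta+\xi$ with $\zeta\in\mathbb R^d$, and $\Lambda$ is drawn from $K_g(\cdot\mid Z)$, then*
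$$
\Lambda-g(\zeta)\overset{d}{=}\tau\varepsilon .
$$

*Proof.* For real $t,x,y$, a change of variable gives
$$
f(t+x+\mathrm iy)=\int\varphi(t-a+\mathrm iy)\,\tfrac12e^{-|a+x|}\,da .
$$
Since $|\varphi(t+\mathrm iy)|=\varphi(t)e^{y^2/2}$, it follows that
$$
|f(t+v)|\le f(t)\exp\{|\operatorname{Re}v|+(\operatorname{Im}v)^2/2\},\qquad t\in\mathbb R,\ v\in\mathbb C. \tag{11}
$$
Cauchy's estimate on a circle of radius one then gives
$$
|f'(t+v)|\le f(t)\exp\{2+|\operatorname{Re}v|+(\operatorname{Im}v)^2\}.
$$
Integrating from $0$ to $v$,
$$
\Bigl|\frac{f(t+v)}{f(t)}-1\Bigr|\le e^2\,|v|\exp\{|v|+(\operatorname{Im}v)^2\}. \tag{12}
$$

Put $F_t(z)=\tau^{-1}f[\{t-g(z)\}/\tau]$, so that $K_g(t\mid z)=\mathcal DF_t(z)$. We have $|\operatorname{Im}g|\le2L$ on $\mathbb T$. By (11), $F_t$ is bounded and holomorphic there. It is positive on $\mathbb R^d$, so $K_g$ is real by Lemma 1.

*Positivity.* Fix real $t$ and $z$, and apply (12) with $v=\{g(z)-g(z+U)\}/\tau$. Because $g(z)$ and $g(z+\operatorname{Re}U)$ are real,
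$$
|v|\le\frac{\sqrt m\,\|U\|}{A},\qquad|\operatorname{Im}v|\le\frac{\sqrt m\,\|\operatorname{Im}U\|}{A}.
$$
Consequently,
$$
\Bigl|\frac{K_g(t\mid z)}{F_t(z)}-1\Bigr|\le\frac{e^2}{A}\,E\Bigl[\sqrt m\,\|U\|\exp\Bigl(\frac{\sqrt m\,\|U\|}{A}+\frac{m\|\operatorname{Im}U\|^2}{A^2}\Bigr)\Bigr].
$$
By (9), the expectation is bounded uniformly in $m$ once $1/A\le\kappa/2$ and $1/A^2\le\kappa$. Choose $A$ so large that the right side is at most $1/2$. Then $K_g(t\mid z)\ge F_t(z)/2>0$.

*Total mass.* For each complex $v$ we have $\int\varphi(t+v)\,dt=1$, and hence $\int f(t+v)\,dt=1$. Thus $\int F_t(z)\,dt=1$ for all $z\in\mathbb T$. By (11), $\int|F_t(z)|\,dt\le\exp(2L^2/\tau^2)$. Fubini's theorem gives $\int K_g(t\mid z)\,dt=1$.

*Law of $\Lambda$.* By Lemma 1, the density of $\Lambda$ at $t$ is $E\,\mathcal DF_t(\zeta+\xi)=F_t(\zeta)$. This is the density of $g(\zeta)+\tau\varepsilon$. ∎

The last lemma is needed only for Algorithm 2.

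**Lemma 4 (Continuation of the coverage error).** *Each $e_i$ is free of $\theta$ and extends holomorphically to $\mathbb T$, where*
$$
|e_i(z)|\le2\exp\bigl(\kappa m\|\operatorname{Im}z\|^2/9\bigr),\qquad\sum_{i\in J}e_i(z)=0 .
$$

*Proof.* With $\widehat\eta$ fixed, $\psi_i$ is a function of $y=(y_j)_{j\in B\cup J}$. It is unchanged when $y_j$ is replaced by $ay_j+\tilde x_j^\top\theta'$ for all $j$, with $a>0$. Fix $x_*\in Q$ and put $t_j(z)=\{\lambda(x_j)-\lambda(x_*)\}^\top\Omega(z)$. For real $z$, this invariance gives
$$
e_i(z)+\alpha=\int\psi_i(y)\prod_{j\in B\cup J}e^{-t_j(z)}\varphi\bigl(y_je^{-t_j(z)}\bigr)\,dy. \tag{13}
$$

For $z\in\mathbb T$, Lemma 2 gives $|\operatorname{Im}t_j(z)|\le\|\operatorname{Im}z\|/6<1/3$. The integral in (13) therefore converges locally uniformly and is holomorphic. The modulus of its $j$-th Gaussian factor integrates to
$$
\{\cos(2\operatorname{Im}t_j)\}^{-1/2}\le\exp\{2(\operatorname{Im}t_j)^2\}.
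$$
There are at most $2\kappa m$ factors and $0\le\psi_i\le1$, which proves the bound. The sum vanishes on $\mathbb R^d$ because $\sum_i\psi_i=\alpha|J|$. It then vanishes on $\mathbb T$ by the identity theorem. ∎

### A.2 Proof of Theorem 1

**Exactness.** Condition on $\mathbf X$. On an inadmissible design, the residual is standard normal by definition. Otherwise,
$$
Y_{\rm new}-\widehat\mu=e^{\ell(\omega)}N
$$
with $N$ standard normal. By (2) and Lemmas 2 and 3, $\Lambda=\ell(\omega)+\tau\varepsilon$, where $\varepsilon$ has density $f$.

The variable $N$ depends only on the new response and fold $0$. The variable $\Lambda$ depends only on the other folds and the auxiliary draw. They are therefore independent, and
$$
(Y_{\rm new}-\widehat\mu)e^{-\Lambda}=Ne^{-\tau\varepsilon}\sim H_\tau .
$$
The law $H_\tau$ is symmetric, with a continuous and strictly increasing distribution function. The probability integral transform and (8) prove (i).

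**Rate.** Under A3, the anchors are almost surely affinely independent and lie in the support. Condition on them. The neighbourhoods of the anchors and of $x_{\rm new}$ are bounded sets of positive probability.

By the law of large numbers, $m/n$ has a positive limit. Also $n^{-1}\sum_{j\in B}\tilde x_j\tilde x_j^\top$ converges, and its limit is positive definite because the covariates have a density. So the design is admissible with probability tending to one, $\tau=O_p(n^{-1/2})$, and
$$
\sum_{j\in B}w_j^2=\tilde x_{\rm new}^\top\Bigl(\sum_{j\in B}\tilde x_j\tilde x_j^\top\Bigr)^{-1}\tilde x_{\rm new}=O_p(n^{-1}).
$$
The response variances are bounded on the neighbourhood of $x_{\rm new}$. Using (6), we obtain
$$
\widehat\mu-\tilde x_{\rm new}^\top\theta=O_p(n^{-1/2}),\qquad\Lambda-\tilde x_{\rm new}^\top\eta=O_p(n^{-1/2}). \tag{14}
$$
Finally, $H_\tau(t)=E\,\Phi(te^{\tau\varepsilon})$, so
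$$
\sup_t|H_\tau(t)-\Phi(t)|\le\tau\,E|\varepsilon|\,\sup_t|t|\varphi(t). \tag{15}
$$
Hence $H_\tau^{-1}\{\Phi(q)\}=q+O(\tau)$ as $\tau\to0$, uniformly for bounded $q$. Substitution in (8) proves (ii) given the anchors. Tightness given almost every value of the anchors implies unconditional tightness. ∎

### A.3 Proof of Theorem 2

Evaluate $S_G$ at the true response. The choice of $G$ ensures that $1\le k\le G-1$, and $Ek=(1-\alpha)G$.

**Marginal validity.** Under A1 the blocks are exchangeable. The same randomized rule is applied independently to each, so $S_1,\dots,S_G$ are exchangeable. Breaking ties at random makes the rank of $S_G$ uniform. If this rank is at most $k$, then $S_G\le\widehat q$. The coverage is therefore at least $Ek/G=1-\alpha$.

**Conditional validity.** Under A2 the blocks are independent given $\mathbf X$. By Theorem 1(i), each $S_b$ is half-normal, whatever the covariates in its block. The scores are thus independent with a common continuous law, and the conditional coverage equals $Ek/G$. Since $0<\widehat q<\infty$ almost surely, the statement about shape follows from (8).

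**Rate.** As a sample quantile of $G-1$ independent half-normal variables, $\widehat q=q_\alpha+O_p(G^{-1/2})$. Apply (8), (14) and (15) to the last block. The endpoint error is
$$
O_p\{G^{-1/2}+(n/G)^{-1/2}\}=O_p(n^{-1/4}).\qquad∎
$$

### A.4 Proof of Theorem 3

**The algorithm is well defined.** For $z\in\mathbb T$,
$$
|\bar h(z)|\le\exp\bigl(d\sqrt m\,\|\operatorname{Im}z\|^2\bigr)\,E\exp\bigl(-\sqrt m\,\|\operatorname{Re}z+\xi-\widehat z\|_2^2\bigr). \tag{16}
$$
With Lemma 4, this shows that $\bar he_i$ is bounded and holomorphic on $\mathbb T$. It is real on $\mathbb R^d$. Hence each $b_i$ is real, $M<\infty$, and $\sum_ib_i=0$.

Since $0<h(Z)\le1$, we have $0<c\le1-\delta$ and
$$
(1-\delta)|b_i(Z)|\le(1-\delta)M=\delta\min(\alpha,1-\alpha)\le(1-c)\min(\alpha,1-\alpha).
$$
The probabilities in Step 6 therefore lie in $[0,1]$. If $c=1$, the second branch is never used.

Given all the data, the probability of excluding the true response is $\psi^*_{\rm new}$, where
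$$
\psi_i^*=\alpha+(1-\delta)\bigl\{h(Z)(\psi_i-\alpha)-b_i(Z)\bigr\},\qquad i\in J. \tag{17}
$$

**Marginal validity.** Condition on the first two parts of the data, and on the cell containing each remaining covariate, including the new one. This determines $J$, and whether the default output is used. The default output has coverage $1-\alpha$.

Otherwise, the observations indexed by $J$ remain exchangeable. Permuting them permutes the $\psi_i$ and the $b_i$, and leaves $\delta$ and $h(Z)$ unchanged. So the $\psi_i^*$ are exchangeable. Their sum is $\alpha|J|$, and each has expectation $\alpha$. This proves (i).

**Conditional validity.** Under A2, condition on $\mathbf X$ and on the second part of the data. Up to a null event, this determines whether the default output is used. Otherwise it fixes $\delta$ and the functions $h$, $e_i$ and $b_i$.

The statistic $Z$ is independent of the responses in $B\cup J$. Writing $\zeta=\zeta(\omega)$,
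$$
E\{h(Z)(\psi_i-\alpha)\}=\bar h(\zeta)\,e_i(\zeta)=E\,b_i(Z),
$$
where the second equality is Lemma 1. By (17), $E\psi_i^*=\alpha$, which proves (ii).

**The conformal interval converges.** Assume A2 and A3, and condition on the anchors. Each $\lambda_l(x_{\rm new})$ is a nonconstant rational function of the anchors. Hence $x_{\rm new}$ is almost surely interior to its cell, and this bounded cell has positive probability.

As in Section A.2, $m/n$, $|B|/n$ and $|J|/n$ have positive limits in probability, and the normalized Gram matrix of $B$ has a positive definite limit. By (2) and Lemma 2, applied to each of the first two parts,
$$
\widehat\eta-\eta=O_p(n^{-1/2}),\qquad Z-\widehat z=O_p(n^{-1/2}).
$$
Also $\widehat\theta-\theta=O_p(n^{-1/2})$. Since $Q$ is bounded, simultaneously for all $i\in J$,
$$
(1-\Delta)|\epsilon_i|-\Delta\le s_i\le(1+\Delta)|\epsilon_i|+\Delta,\qquad\Delta=C''\bigl(\|\widehat\eta-\eta\|+\|\widehat\theta-\theta\|\bigr). \tag{18}
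$$
Here $C''$ is uniform over bounded sets of values of $\eta$ and $\widehat\eta$.

The conformal interval has centre $\tilde x_{\rm new}^\top\widehat\theta$. Its half-width is $e^{\tilde x_{\rm new}^\top\widehat\eta}$ times an order statistic of the other scores in $J$, of rank $(1-\alpha)|J|+O(1)$. By (18), this order statistic equals $q_\alpha+O_p(n^{-1/2})$. The claimed endpoint rate follows.

**The correction vanishes.** Since $Z-\widehat z=O_p(n^{-1/2})$, we have $h(Z)\to1$ in probability. To obtain $c\to1$, it remains to show that $M\to0$ in probability. By the subsequence principle, we may treat the covariates and $\widehat\eta$ as deterministic sequences along which the design limits above hold and $\widehat\eta\to\eta$.

First, for any real sequence $z_n$,
$$
z_n-\widehat z\to0\quad\Longrightarrow\quad\max_{i\in J}|e_i(z_n)|\to0. \tag{19}
$$
Indeed, Lemma 2 gives $\Omega(z_n)-\widehat\omega\to0$. For responses generated with $\omega=\Omega(z_n)$, the bounds (18) then hold with $\Delta=o_p(1)$. Every order statistic of the scores with rank $(1-\alpha)|J|+O(1)$ converges in probability to $q_\alpha$. Since $|\epsilon_i|$ has a continuous law,
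$$
\max_{i\in J}E\bigl|\psi_i-\mathbf 1\{|\epsilon_i|>q_\alpha\}\bigr|\to0,
$$
which proves (19).

Now take arbitrary $z_n\in\mathbb R^d$ and $i_n\in J$, and put
$$
T_n=\bar h(z_n+U)\,e_{i_n}(z_n+U),\qquad\text{so that}\quad b_{i_n}(z_n)=E\,T_n .
$$
By (16) and Lemma 4, $|T_n|^2\le4\exp(\kappa m\|\operatorname{Im}U\|^2)$ for large $m$. Thus $T_n$ is bounded in $L^2$ by (9), and it suffices to prove that $T_n\to0$ in probability. Passing to subsequences, there are two cases.

*Case 1: $\|z_n-\widehat z\|\ge m^{-1/8}$.* Both $U$ and $\xi$ are $O_p(m^{-1/2})$, and $\sqrt m\,\|z_n-\widehat z\|_2^2\to\infty$. By (16), $\bar h(z_n+U)\to0$ in probability. The other factor of $T_n$ is $O_p(1)$ by Lemma 4.

*Case 2: $\|z_n-\widehat z\|<m^{-1/8}$.* Consider the functions $u\mapsto e_{i_n}(z_n+u/\sqrt m)$. They are holomorphic on domains that exhaust $\mathbb C^d$. They are locally uniformly bounded by Lemma 4, and they tend to zero at every real $u$ by (19).

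By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. Its limit is entire and vanishes on $\mathbb R^d$, so it is zero. The functions therefore tend to zero uniformly on compact sets. Since $\sqrt m\,U$ is tight, $e_{i_n}(z_n+U)\to0$ in probability. The other factor of $T_n$ is $O_p(1)$ by (16).

In both cases $E\,T_n\to0$. As $z_n$ and $i_n$ were arbitrary, $M\to0$. This completes the proof of (iii). ∎

### A.5 Proof of Proposition 4

Let $\psi(y_1,\dots,y_n,y)$ be the probability that $\mathcal C$ excludes $y$, given the training responses. Define
$$
F(\mu)=E_{N(\mu,\sigma^2I)}(\psi-\alpha),\qquad\mu\in\mathbb R^{n+1}.
$$
Since $\psi$ is bounded, $F$ extends to an entire function. Hence $F_1(z)=F\bigl((z_i/(1+z_i))_i\bigr)$ is holomorphic on the open unit polydisc.

Let $v_i$ be the first coordinate of the $i$-th covariate. Taking $\theta=(-1,s,0,\dots,0)$ shows that $F_1\bigl((e^{-1+sv_i})_i\bigr)=0$ for real $s$ near zero. By analytic continuation, this holds on the convex domain $\{s\in\mathbb C:\operatorname{Re}(sv_i)<1\text{ for all }i\}$, which contains the imaginary axis.

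By Kronecker's theorem, the image of that axis is dense in the torus $\{|z_i|=e^{-1}\text{ for all }i\}$. So $F_1$ vanishes on this torus, and Cauchy's integral formula gives $F_1\equiv0$. Then $F$ vanishes on an open set, and hence everywhere. Completeness of the Gaussian location family gives $\psi=\alpha$ almost everywhere. ∎
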